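# How Much Can Reparameterization Accelerate Learning near an Overlap Singularity?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent is slow where components of a mixture overlap, and a change of parameters has been proposed as the remedy. We determine how much such a change can achieve. For univariate Gaussian mixtures with fixed weights, near a point where $k\ge3$ means coincide, the optimal worst-case rate of the loss under stable constant-step gradient descent is $t^{-k/(k-2)}$. The lower bound covers nonsmooth, non-injective and overparameterized maps. The upper bound is attained by one explicit ordered reparameterization, for all $k$ at once and without any separation assumption. In these coordinates every individual target, singular or not, is learned at a linear rate. A linear rate that is uniform over targets is possible exactly when $k=2$. The same results hold for a class of neural networks. We trace the obstruction to a cusp in the Fisher geometry of the model.

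## 1 Introduction and Problem Setup

Esser and Nielsen [1] propose to order the components of a singular model and to learn the gaps between them. For two components they claim a linear rate that is uniform up to the singularity, and they attribute the usual slowdown to the choice of coordinates. This raises a question: *what is the best rate that any choice of coordinates can give?* We answer it for any number of components.

**Singular Models.** Fix weights $\pi_1,\dots,\pi_K>0$ with sum one, and let $\varphi$ be the standard normal density. As in [1], we learn the means of a Gaussian mixture model (GMM),
$$p_\mu(x)=\sum_i\pi_i\varphi(x-\mu_i),\qquad \mu\in\Theta=\{\mu_1\le\dots\le\mu_K\}.$$
The population loss for a target $\nu\in\Theta$ is $\mathcal L(\mu;\nu)=\mathrm{KL}(p_\nu\|p_\mu)$. A point of $\Theta$ is *singular* if two means coincide, and *regular* otherwise. Throughout, $\mu^\circ$ is a singular point and $k\ge2$ is the largest number of its coordinates that share one value.

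**Reparameterization.** A reparameterization is a continuous map $\Phi:\Lambda\to\Theta$ with $\Phi(\lambda^\circ)=\mu^\circ$ for some $\lambda^\circ$. Here $\Lambda\subset\mathbb R^n$ is closed and convex with nonempty interior, and $n$ is arbitrary. We call $\Phi$ *admissible* if there is an open convex set $U\subset\Lambda$, with $\lambda^\circ\in\overline U$, on which $\Phi$ is $C^1$ and takes only regular values or only singular values. The appendix verifies this for two classes:

- all homeomorphisms onto $\Theta$ that are $C^1$ in the interior;
- all continuous maps definable in an o-minimal structure, such as those given by finite formulas in arithmetic operations, roots, $\max$, $\exp$ and $\log$.

**Learning Dynamics.** Projected gradient descent (GD) with step size $\eta$ is
$$\lambda^{(t+1)}=\Pi_\Lambda\big(\lambda^{(t)}-\eta\nabla_\lambda\mathcal L(\Phi(\lambda^{(t)});\nu)\big),\qquad L_t=\mathcal L(\Phi(\lambda^{(t)});\nu).$$
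Our lower bounds allow any convention at points where the gradient does not exist. Given a neighborhood $N$ of $\mu^\circ$ in $\Theta$, the worst-case loss is
$$E_\Phi(t)=\sup\{L_t:\ \nu\in N,\ \Phi(\lambda^{(0)})\in N\}.$$
We call GD *stable* if, for some $\alpha>0$, all these runs satisfy
$$L_{t+1}\le L_t-\alpha\,|\lambda^{(t+1)}-\lambda^{(t)}|^2.\tag{1}$$
This is the usual sufficient decrease condition [2]. It holds, for example, if the gradients are $\beta$-Lipschitz and $\eta<2/\beta$, which is the step size rule of [1].

**Contributions.** Section 2 shows that no admissible reparameterization with stable GD achieves $E_\Phi(t)=o(t^{-k/(k-2)})$ for $k\ge3$. It then constructs one with $E_\Phi(t)=O(t^{-k/(k-2)})$. Section 3 transfers both results to neural networks. Section 4 explains the exponent through the Fisher Information Matrix (FIM). All proofs are in the appendix.

## 2 Gaussian Mixture Models

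We begin with the limit on what a reparameterization can do.

**Theorem 2.1 (Lower bound under every reparameterization).** *Let $\Phi$ be admissible, let $N$ be any neighborhood of $\mu^\circ$, and let GD be stable.*

*(a) If $k\ge3$, then $\limsup_{t\to\infty}t^{k/(k-2)}E_\Phi(t)>0$.*

*(b) If $k\ge2$ and $\Phi$ is Lipschitz on $U$, then $\limsup_{t\to\infty}t^{k/(k-1)}E_\Phi(t)>0$.*

By part (b), an optimal map cannot be Lipschitz. We take as parameters the overall mean $\bar\mu\in\mathbb R$ and one number $\delta_l\ge0$ for each gap $l=1,\dots,K-1$. Define $\mu=\Phi_\star(\bar\mu,\delta)$ by
$$\mu_i=\bar\mu+\sum_{j<i}\pi_jr_{ji}-\sum_{j>i}\pi_jr_{ij},\qquad r_{ij}=\big(\delta_i^2+\dots+\delta_{j-1}^2\big)^{1/4}.\tag{2}$$
This is a homeomorphism from $\mathbb R\times[0,\infty)^{K-1}$ onto $\Theta$, and $\delta_l$ is comparable to $(\mu_{l+1}-\mu_l)^2$. The map does not depend on $\mu^\circ$, on $k$ or on the target. The projection clips each $\delta_l$ at zero, and at $\delta_l=0$ we use the one-sided partial derivative.

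For a target $\nu$, let $\gamma$ be the minimum of $1$ and its *nonzero* gaps $\nu_{l+1}-\nu_l$.

**Theorem 2.2 (Convergence rate for GD under $\Phi_\star$).** *There are a neighborhood $N$ of $\mu^\circ$ and constants $\eta_0,c,C>0$, depending only on $\pi$ and $\mu^\circ$, with the following property. For $0<\eta\le\eta_0$, GD under $\Phi_\star$ is stable, and for every target and initialization in $N$,*
$$L_{t+1}\le\Big(1-c\eta\max\{L_t^{1/k},\gamma^2\}^{k-2}\Big)L_t.\tag{3}$$
*In particular:*

*(a) Every target is learned linearly: $L_t\le(1-c\eta\gamma^{2k-4})^tL_0$.*

*(b) If $k=2$, then $E_{\Phi_\star}(t)\le C(1-c\eta)^t$.*

*(c) If $k\ge3$, then $E_{\Phi_\star}(t)\le C(\eta t)^{-k/(k-2)}$.*

The two theorems match. The optimal rate is geometric at a double point, $t^{-3}$ at a triple point and $t^{-2}$ at a quadruple point.

*Remark 2.3 (Behavior at and near the singularity).* If $K$ components are fitted to a single Gaussian, then $\gamma=1$, and constant-step GD converges linearly for every $K$. The hard targets are those with small nonzero gaps. Since $N$ does not shrink with $\gamma$, inequality (3) also shows that the iteration has no suboptimal fixed point in $N$, even where components coincide.

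*Remark 2.4 (Two components).* The relative coordinates $(\mu_1,\Delta)$, with $\Delta=\mu_2-\mu_1$, are linear in $\mu$. At a singular target their Hessian is $(1,\pi_2)^\top(1,\pi_2)$, which has rank one. The proof of the uniform linear rate in [1, Theorem 2.1] takes this Hessian to be positive definite, so it does not hold. For the ordered version, Theorem 2.1(b) excludes any uniform rate faster than $t^{-2}$.

The squared gap is also considered in [1, Theorem 2.2], with a polynomial rate. For $K=2$ our coordinates are $(\bar\mu,\Delta^2)$. Thus the squared gap gives a uniform linear rate once the weighted mean is the reference parameter.

*Remark 2.5 (Other algorithms).* If the FIM in the coordinates $\lambda$ is bounded on $U$, the proof of Theorem 2.1 uses nothing about the algorithm except (1). It then also covers proximal point steps and Armijo line search with bounded step sizes. It does not cover methods that violate (1), as momentum, natural gradient or unbounded steps may do.

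## 3 Neural Networks

Consider the network $f_\mu(x)=\sum_i\pi_i\tanh(\mu_ix)$ with fixed outer weights $\pi_i$. Let the input have a density with bounded support, and let
$$\mathcal L(\mu;\nu)=\tfrac12\,\mathbb E\big(f_\mu(x)-f_\nu(x)\big)^2.$$

**Theorem 3.1 (Optimal rate for overlapping units).** *If the coordinates of $\mu^\circ$ are positive, then Theorems 2.1 and 2.2 hold for this loss, with the same map $\Phi_\star$.*

*Remark 3.2 (Trained outer weights).* If the outer weights $u$ are trained too, ordering does not restore identifiability, and the barrier is stronger. Take two units and any continuous map into $(u,\mu)$-space that sends $\lambda^\circ$ to $(u^\circ,(z,z))$, with $u_1^\circ,u_2^\circ,z>0$. Choose target outer weights near $u^\circ$ that have the same sum but are not a permutation of $u^\circ$. Let the target inner weights be distinct and tend to $z$.

The loss at $\lambda^\circ$ then tends to zero. It is nevertheless positive on a fixed ball around $\lambda^\circ$, because the functions $\tanh(wx)$, $w>0$, are linearly independent. Lemma A.3 applies with every $p>2$, so stable GD has no uniform rate $t^{-\beta}$ with $\beta>1$.

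## 4 Properties of the Fisher Information Matrix

The FIM $\mathcal I(\nu)$ is the Hessian of $\mathcal L(\cdot\,;\nu)$ at $\nu$. In the coordinates $\lambda$ it becomes $\mathcal I_\Phi=D\Phi^\top\mathcal I\,D\Phi$.

**Invariant Aspects.** The lower bound rests on a property of the family of distributions itself.

**Theorem 4.1 (The model has a cusp).** *For every $\mu\in\Theta$ near $\mu^\circ$ there is a singular $\nu$, tending to $\mu^\circ$ as $\mu\to\mu^\circ$, such that*
$$\mathcal L(\mu;\nu)\le C\,\mathcal L(\mu;\mu^\circ)^{k/2}.$$

Measure distance by $\sqrt{\mathcal L}$. The part of the model within distance $r$ of $\mu^\circ$ then has thickness $O(r^{k/2})$. A convex parameter set has thickness of order $r$ at scale $r$. These are compatible only when $k=2$.

**Covariant Aspects.** Stability forces $\mathcal I_\Phi\preceq(2/\eta)I$ on $U$ near $\lambda^\circ$. The cusp then forces a small eigenvalue.

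**Theorem 4.2 (The FIM degenerates in all coordinates).** *Let $k\ge3$ and $n\ge K$. Let $\Phi$ be admissible, with $\mathcal I_\Phi$ bounded on $U$. For every small $r>0$ there is a point of $U$, at distance of order $r$ from $\lambda^\circ$, at which the $K$-th largest eigenvalue of $\mathcal I_\Phi$ is $O(r^{k-2})$.*

## 5 Discussion and Related Work

Slow convergence at overlap singularities in the standard coordinates has been studied for mixtures [3, 4, 5] and for networks [6]. The closest positive result is due to Wang, Charisopoulos and Fazel [8], building on Davis, Drusvyatskiy and Jiang [7]. They obtain nearly linear local convergence for overparameterized mixtures with separated true components, by interleaving GD with long Polyak steps. Their result holds in any dimension. Theorem 2.2 is univariate, but it uses one constant step size, needs no separation, and gives the optimal uniform rate when true components merge.

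The effect of a parameterization on critical points and on Łojasiewicz exponents is studied in [9, 10]. We know of no earlier determination of the best rate over all reparameterizations of a mixture. Squaring a parameter at a point of singular information is a classical device [11]. Ordering, clipping and the squared gap as tools for GD come from [1].

Comparing mixtures through moments and polynomial interpolation is standard [12, 13], and Lemmas A.1 and A.2 are variants of that technique. The geometry of weighted power sums on $\Theta$ goes back to Arnold, Givental and Kostov [14, 15, 16], including the extremal argument behind Theorem 4.1. Katsevich and Bandeira [17] classify the critical points of the associated moment matching problems. Lemma A.4 is a quantitative counterpart of these results that is uniform in the target.

Our results are local and concern the population loss. The worst case is taken jointly over targets and initializations. For unequal weights, the target is assumed to have the same component order as the model. The optimal exponent for multivariate means remains open.

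*In this setting, the slowdown at a double point is entirely due to the coordinates. From three coinciding components on, part of it is intrinsic, and the reparameterization (2) removes the rest.*

## A Proofs

Both bounds start by comparing the loss with a distance between moments. For the lower bound we show that a fast trajectory is too short to reach its target. For the upper bound we show that every step under $\Phi_\star$ is long, and that long steps decrease the loss.

Partition the indices into *blocks* $B$ according to the value $z_B$ of $\mu^\circ_i$, and let $k_B=|B|\le k$. Take $\rho\le1/2$ so small that the intervals $J_B=[z_B-\rho,z_B+\rho]$ are disjoint, and let $J$ be a fixed compact interval containing them. Put
$$N_\rho=\{\mu\in\Theta:|\mu-\mu^\circ|_\infty\le\rho\},\qquad m_{B,j}(\mu)=\frac1j\sum_{i\in B}\pi_i(\mu_i-z_B)^j\quad(1\le j\le k_B).$$
For $\mu,\nu\in N_\rho$ let $e=e(\mu,\nu)=|m(\mu)-m(\nu)|_\infty\le1$.

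Constants $c,C$, and those implied by $\asymp$ and $O$, depend only on the model and $\mu^\circ$. In particular they do not depend on $\rho$, which is fixed small enough below. In Section A.2 they may also depend on $\Phi,\eta,\alpha$. We write $q[y_0,\dots,y_j]$ for divided differences, with $q[y,y]=q'(y)$.

### A.1 Moments and the loss

Let $I_i$ be the closed interval between $\mu_i$ and $\nu_i$, let $h_i$ be its length, and let $\sigma_i=\operatorname{sgn}(\mu_i-\nu_i)$. Since both vectors are ordered,
$$i<i',\quad\sigma_i\sigma_{i'}=-1\quad\Longrightarrow\quad\max I_i\le\min I_{i'}.\tag{4}$$
Set $G_B=\sum_{i\in B}\pi_i\sigma_i\mathbf 1_{I_i}$. For smooth $f$ we have $\sum_{i\in B}\pi_i(f(\mu_i)-f(\nu_i))=\int f'G_B$. Thus the coordinates of $m(\mu)-m(\nu)$ are
$$\Gamma_{B,j}=\int(z-z_B)^jG_B(z)\,dz,\qquad 0\le j<k_B.$$

**Lemma A.1.** *We have $h_i\le Ce^{1/k}$ for all $i$, and for smooth $f$,*
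$$\sum_i\pi_i\big(f(\mu_i)-f(\nu_i)\big)=\sum_B\sum_{j<k_B}\frac{f^{(j+1)}(z_B)}{j!}\Gamma_{B,j}+O\big(\rho e\|f'\|_{C^K(J)}\big).$$

*Proof.* By (4), $|G_B|\ge\pi_i$ almost everywhere on $I_i$, and $G_B$ changes sign at most $k_B-1$ times. Choose a monic polynomial $P$ of degree $k_B-1$ with one root at each sign change and the remaining roots at an endpoint of $J_B$. Then
$$\int|PG_B|=\Big|\int PG_B\Big|\le Ce.$$
By scaling, $\int_{I_i}|P|\ge ch_i^{k_B}\ge ch_i^k$. This proves the first claim.

Let $g$ be $f'$ minus its Taylor polynomial of degree $k_B-1$ at $z_B$. Its $C^{k_B-1}(J_B)$ norm is at most $A=C\rho\|f'\|_{C^K}$. Newton interpolation at the roots of $P$ gives $g=R+P\tilde g$, where $R$ is a polynomial of degree less than $k_B-1$. The coefficients of $R$ and $\sup_{J_B}|\tilde g|$ are $O(A)$. Hence $|\int gG_B|\le CAe$. ∎

**Lemma A.2.** *For small $\rho$ and $\mu,\nu\in N_\rho$ we have $\mathcal L(\mu;\nu)\asymp e^2$. Moreover there is a smooth function $Q=Q_{\mu,\nu}$ whose derivative $q=Q'$ satisfies $\|q\|_{C^K(J)}\le Ce$, and such that for all $\mu'\in N_\rho$,*
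$$0\le\mathcal L(\mu';\nu)-\mathcal L(\mu;\nu)-\sum_i\pi_i\big(Q(\mu_i')-Q(\mu_i)\big)\le Ce(\mu',\mu)^2.\tag{5}$$

*Proof.* Lemma A.1 with $f(z)=\varphi(x-z)$ gives
$$|p_\mu-p_\nu|(x)\le Ce\,\varphi(x)\exp(C|x|).$$
Also $|\log(p_\mu/\varphi)|\le C(1+|x|)$. Define $Q(z)=\int\varphi(x-z)(1-p_\nu/p_\mu)\,dx$. Differentiating under the integral gives the bound on $q$.

With $y=p_{\mu'}/p_\mu$, the middle term of (5) equals $\int p_\nu(y-1-\log y)$. The inequalities $0\le y-1-\log y\le(y-1)^2/y$ now prove (5). At the base point $\mu=\nu$, where $Q=0$, (5) gives the upper bound $\mathcal L\le Ce^2$.

The functions $\varphi^{(j)}(x-z_B)$, $1\le j\le k_B$, are linearly independent, as their Fourier transforms show. Lemma A.1 therefore gives $\|p_\mu-p_\nu\|_1\ge(c-C\rho)e$. Pinsker's inequality gives the lower bound. ∎

### A.2 Lower bounds

**Lemma A.3.** *Assume (1) and let $p>2$. Suppose that for arbitrarily small $r$ there is a run, among those defining $E_\Phi$, with $L_0\le C_0r^p$ and with positive loss everywhere on $\Lambda\cap\overline B(\lambda^{(0)},r)$. Then $\limsup_t t^{p/(p-2)}E_\Phi(t)>0$.*

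*Proof.* Suppose $E_\Phi(t)=o(t^{-p/(p-2)})$. By (1) and Cauchy–Schwarz, the length of a trajectory between times $T$ and $T'$ is at most $\sqrt{(T'-T)L_T/\alpha}$. Its total length is therefore at most
$$\sqrt{TL_0/\alpha}+\sum_{i\ge0}\sqrt{2^iT\,E_\Phi(2^iT)/\alpha}\ \le\ \sqrt{C_0Tr^p/\alpha}+o\big(T^{-1/(p-2)}\big).$$
For $T=\lfloor\alpha r^{2-p}/(4C_0)\rfloor$ this is at most $r/2+o(r)$. So for small $r$ the run stays in a compact set on which its loss is continuous and positive. This contradicts $L_t\le E_\Phi(t)\to0$. ∎

*Proof of Theorem 4.1.* Fix a block $B$ of size $k$ and put $V(\mu)=\sum_{i\in B}\pi_i(\mu_i-z_B)^2$. We change only the coordinates in $B$.

If $k=2$, replace both by their weighted mean. If $k\ge3$, maximize $m_{B,k}$ over the ordered $k$-tuples that have the same $m_{B,1},\dots,m_{B,k-1}$ as $\mu$. This set is compact because $V$ is fixed on it. At a tuple with distinct entries, the Jacobian of $(m_{B,1},\dots,m_{B,k})$ is a weighted Vandermonde matrix and is invertible. Such a tuple cannot be a maximizer.

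In both cases we obtain a singular $\nu$ with $V(\nu)\le V(\mu)$. Its moments differ from those of $\mu$ only in $m_{B,k}$, and $|m_{B,k}|\le CV^{k/2}$. By Lemma A.2,
$$\mathcal L(\mu;\nu)\le CV(\mu)^k.\tag{6}$$
Finally, $V(\mu)\le2e(\mu,\mu^\circ)\le C\mathcal L(\mu;\mu^\circ)^{1/2}$. ∎

*Proof of Theorem 2.1.* Intersect $U$ with a small ball around $\lambda^\circ$, so that $\Phi(U)$ lies in the interior of $N\cap N_\rho$ relative to $\Theta$. Take a closed ball in $U\setminus\{\lambda^\circ\}$ and contract it towards $\lambda^\circ$. By convexity, this gives for every small $r$ a ball $\overline B(\lambda_r,r)\subset U$ whose points are at distance $\asymp r$ from $\lambda^\circ$. We start GD at $\lambda_r$. By Lemmas A.1 and A.2, the loss vanishes on $N_\rho$ only at the target.

Suppose $\Phi$ takes only singular values on $U$. Choose a regular target as close to $\Phi(\lambda_r)$ as we like. Then Lemma A.3 applies with every $p>2$, and both claims follow.

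Now suppose $\Phi$ takes only regular values on $U$. Choose the singular target given by (6) for $\mu=\Phi(\lambda_r)$. Its loss is positive on the ball, and $L_0\le CV(\Phi(\lambda_r))^k$. If $\Phi$ is Lipschitz, then $V(\Phi(\lambda_r))\le Cr^2$, and Lemma A.3 with $p=2k$ proves (b).

For (a), let $\lambda\in U$ and let $v$ be a unit eigenvector of $\mathcal I_\Phi(\lambda)$ with eigenvalue $\zeta>0$. Run GD with target $\Phi(\lambda)$ from $\lambda+uv$, where $u\to0$. The first iterate is $\lambda+u(1-\eta\zeta)v+o(u)$, so $L_1/L_0\to(1-\eta\zeta)^2$. Stability forces $\zeta\le2/\eta$.

Applying Lemma A.2 to $\Phi(\lambda+uv)$ and $\Phi(\lambda)$, for arbitrary $v$, gives
$$v^\top\mathcal I_\Phi(\lambda)v\asymp|D(m\circ\Phi)(\lambda)v|^2.\tag{7}$$
Thus $m\circ\Phi$ is Lipschitz on the convex set $U$. It tends to zero at $\lambda^\circ$, so $V\circ\Phi\le Cr$ on $\overline B(\lambda_r,r)$. Lemma A.3 with $p=k$ proves (a). ∎

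*Proof of Theorem 4.2.* By (7), we again have $V\circ\Phi\le Cr$ on $\overline B(\lambda_r,r)$. So $f=m_{B,k}\circ\Phi$ satisfies $|f|\le A=Cr^{k/2}$ there. The function $f(\lambda)+3A|\lambda-\lambda_r|^2/r^2$ attains its minimum over the ball at an interior point, where $|\nabla f|\le6A/r$. At that point the differentials of the other $K-1$ moments vanish on a subspace of codimension at most $K-1$. On this subspace, (7) bounds $\mathcal I_\Phi$ by $Cr^{k-2}$. The min-max principle gives the claim. ∎

*Admissibility of the classes in Section 1.* For a homeomorphism, take $U=\operatorname{int}\Lambda$ and use invariance of domain.

For a definable map, $C^1$ cell decomposition [18, Ch. 7] gives a definable set $Z$ of dimension less than $n$ such that $\Lambda\setminus Z$ is a finite disjoint union of open cells. On each cell, $\Phi$ is $C^1$ and is always regular or always singular. The set $S=\{(u,v):u>0,\ \lambda^\circ+uv\in Z\}$ has dimension at most $n$. The frontier of a nonempty definable set has smaller dimension than the set [18, Ch. 4]. So there is $v_0$ with $\lambda^\circ+v_0\in\operatorname{int}\Lambda$ and $(0,v_0)\notin\overline S$. For small $u_0$, the open convex set
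$$U=\{\lambda^\circ+uv:0<u<u_0,\ |v-v_0|<u_0\}$$
lies in $\Lambda\setminus Z$, and hence in one cell. ∎

### A.3 The upper bound

Let $q$ be as in Lemma A.2. Put $\varepsilon=e^{1/k}$ and $\tau=e\max\{\varepsilon,\gamma\}^{k-2}$, so that $e^2\le\tau\le e$. The next lemma is the main estimate. It says that one can gain by moving a component, by separating two components, or by contracting two that are not already too close.

**Lemma A.4.** *For small $\rho$ and $\mu\ne\nu$ in $N_\rho$, at least one of the following holds:*

*(i) $|q(\mu_i)|\ge c\tau$ for some $i$;*

*(ii) $q[\mu_i,\mu_{i'}]\le-c\tau$ for some $i<i'$;*

*(iii) $q[\mu_i,\mu_{i'}]\ge c\tau$ and $(\mu_{i'}-\mu_i)^2\ge ce$ for some $i<i'$.*

*Proof.* **Step 1: a significant moment.** Inequality (5) with $\mu'=\nu$ gives $\sum_i\pi_i(Q(\mu_i)-Q(\nu_i))\ge ce^2$. By Lemma A.1, for small $\rho$ there are $B$ and $j<k_B$ with $q^{(j)}(z_B)\Gamma_{B,j}\ge ce^2$. Both factors are $O(e)$. So both have size $\asymp e$, and they have a common sign $\sigma$. For small $\rho$ it follows that
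$$\sigma q^{(j)}\ge ce\ \text{ on }J_B,\qquad\sigma\int PG_B\ge ce\tag{8}$$
for every monic $P$ of degree $j$ with all roots in $J_B$. If $j=0$, then (i) holds. Assume $j\ge1$.

**Step 2: alternation.** We claim that there are indices $i_0<\dots<i_j$ in $B$ and points $x_0<\dots<x_j$, with $x_a\in I_{i_a}$, such that
$$\sigma_{i_a}=\sigma(-1)^{j-a},\qquad h_{i_a}\prod_{b\ne a}|x_a-x_b|\ge ce\qquad(0\le a\le j).\tag{9}$$

First, indices with these signs exist. Otherwise the nonzero signs in $B$ form either at most $j$ runs, or $j+1$ runs ending with $-\sigma$. Place one root between consecutive runs, using (4). In the first case at least one root is left over, and we put the leftover roots at endpoints of $J_B$ so as to choose the overall sign. In both cases we get $\sigma PG_B\le0$ almost everywhere, which contradicts (8).

We now follow Chebyshev's alternation argument. For any monic $P$ of degree $j$, define
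$$M(P)=\max\{\sigma\sigma_ih_iP(x):\ i\in B,\ h_i>0,\ x\in I_i\}.$$
For any $x_0<\dots<x_j$ we have
$$1=\sum_a\frac{(-1)^{j-a}P(x_a)}{\prod_{b\ne a}|x_a-x_b|}.\tag{10}$$
Apply this at interior points of intervals with the signs in (9). Each summand is then at most a fixed positive multiple of $M(P)$. Hence $M(P)>0$ and the sublevel sets of $M$ are bounded. So $M$ has a minimizer $P$.

At a point where the maximum is attained, $P$ has sign $\sigma\sigma_i$. Suppose $P$ changed sign fewer than $j$ times on this compact set of points. Then some polynomial $R$ of degree less than $j$ would have the sign of $P$ there, and $M(P-uR)<M(P)$ for small $u>0$. So $P$ alternates in sign at $j+1$ such points $x_0<\dots<x_j$, with $x_a\in I_{i_a}$.

It follows that all roots of $P$ lie in $J_B$ and that $\operatorname{sgn}P(x_a)=(-1)^{j-a}$. This gives the signs in (9), and (4) shows that the indices increase. By (8), $M(P)\ge\sigma\int PG_B\ge ce$. The summands in (10) now equal $M(P)/(h_{i_a}\prod_{b\ne a}|x_a-x_b|)$, and each is at most one. This proves (9).

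**Step 3: divided differences.** Let $y_a=\mu_{i_a}$. By (4), the intervals $I_{i_a}$ lie from left to right with disjoint interiors. In particular $y_{a+1}-y_{a-1}\ge h_{i_a}>0$. By (8) and the recursion for divided differences,
$$ce\le\sigma q[y_0,\dots,y_j]=-\sum_{a=0}^{j-1}\sigma_{i_a}\,\theta_a\,q[y_a,y_{a+1}].\tag{11}$$
Here each $\theta_a$ is a sum of at most $2^j$ terms $1/(Y_2\cdots Y_j)$. Each term comes from a chain of nested index intervals $[b_\ell,b_\ell+\ell]$, $2\le\ell\le j$, with $Y_\ell=y_{b_\ell+\ell}-y_{b_\ell}$. We claim that every chain satisfies
$$Y_2\cdots Y_j\ge c\max\{\varepsilon,\gamma\}^{k-2}.\tag{12}$$

For $j=1$ the product is empty and the claim is clear. Otherwise let $[a-1,a+1]$ be the smallest interval of the chain. By Lemma A.1 we can choose $H=C\varepsilon\ge\max\{\varepsilon,\max_ih_i\}$. The values $\nu_{i_{a-1}}$ and $\nu_{i_{a+1}}$ are distinct, because $I_{i_a}$ lies between them. Hence $\gamma\le Y_2+2H$.

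If $Y_2\ge H$, then every $Y_\ell$ is at least $\max\{\varepsilon,\gamma/3\}$. There are $j-1\le k-2$ factors, so (12) holds.

If $Y_2<H$, then $\gamma\le C\varepsilon$. For $b>a$ put $D_b=y_b-y_{a-1}$. Then $x_b-x_a\le D_b+H$, and also $x_b-x_a\le D_{b+1}$ when $b<j$. Let $b^*$ be the last index with $D_{b^*}<H$, which exists since $D_{a+1}=Y_2$. Bound $x_b-x_a$ by $D_{b+1}$ for $b<b^*$, by $2H$ for $b=b^*$, and by $2D_b$ for $b>b^*$. This gives
$$\prod_{b>a}(x_b-x_a)\le2^jH\prod_{b\ge a+2}D_b.$$
Each $D_b$ on the right is at most the factor $Y_\ell$ of the step at which $b$ enters the chain. The symmetric bound holds for $b<a$, and $h_{i_a}\le Y_2$. So (9) gives
$$ce\le4^jH^2\,Y_2\cdots Y_j.$$
Since $e=\varepsilon^k$, this proves (12).

By (11) and (12), some $a$ satisfies $-\sigma_{i_a}q[y_a,y_{a+1}]\ge c\tau$. If $\sigma_{i_a}=1$, this is (ii). If $\sigma_{i_a}=-1$, then $[y_a,y_{a+1}]$ contains both $I_{i_a}$ and $I_{i_{a+1}}$. All distances in (9) are at most one, so
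$$(y_{a+1}-y_a)^2\ge h_{i_a}(x_{a+1}-x_a)\ge ce,$$
and (iii) holds. ∎

We turn to the map (2). Write $s_l=\sqrt{\delta_l}$ and $\Delta_l=\mu_{l+1}-\mu_l$, and let $\partial_0=\partial/\partial\bar\mu$ and $\partial_l=\partial/\partial\delta_l$. Note that $r_{ij}$ is the $\ell^4$ norm of $(s_i,\dots,s_{j-1})$. The gradient in these coordinates can be discontinuous, but the next lemma confines the discontinuity to positive scalar factors.

**Lemma A.5.** *The map $\Phi_\star$ is a homeomorphism onto $\Theta$, with $\Delta_l\asymp s_l$ and $\mu_j-\mu_i\asymp r_{ij}$.*

*Let $\mathcal B\subset\Lambda$ be a box with $\Phi_\star(\mathcal B)\subset N_\rho$. Let $F(\lambda)=\sum_i\pi_iQ(\mu_i)$, where $Q$ is any smooth function whose derivative $q$ has $\|q\|_{C^2(J)}\le A$. Then on $\mathcal B$ we can write $\partial_lF=w_lg_l$, where*
$$w_l\asymp1,\qquad|g_l|\le CA,\qquad|g_l(\lambda)-g_l(\lambda')|\le CA|\lambda-\lambda'|^{1/2},$$
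*and $|g_l-q[\mu_l,\mu_{l+1}]|\le CAs_l$ for $l\ge1$. Moreover, $m\circ\Phi_\star$ is Lipschitz on $\mathcal B$.*

*Proof.* From (2),
$$\Delta_l=(\pi_l+\pi_{l+1})s_l+\sum_{j<l}\pi_j(r_{j,l+1}-r_{jl})+\sum_{j>l+1}\pi_j(r_{lj}-r_{l+1,j}).$$
Each difference lies in $[0,s_l]$, which gives both comparisons.

Put $\xi_i=\sum_{l<i}\delta_l^2$. The vector $(\pi_i(\mu_i-\bar\mu))_i$ is the gradient of $\frac45\sum_{i<j}\pi_i\pi_j|\xi_i-\xi_j|^{5/4}$. Modulo constant vectors, this function is $C^1$, strictly convex and superlinear. Its gradient is therefore a homeomorphism onto the vectors with sum zero. For arbitrary $\xi$, the resulting $\mu_i$ are in the same order as the $\xi_i$, because $u\mapsto\sum_j\pi_j\operatorname{sgn}(u-\xi_j)|u-\xi_j|^{1/4}$ is strictly increasing. Since $\bar\mu=\sum_i\pi_i\mu_i$, the map $\Phi_\star$ is a homeomorphism onto $\Theta$.

For $l=0$ take $w_0=1$ and $g_0=\sum_i\pi_iq(\mu_i)$. For $l\ge1$ and $s_l>0$, differentiation gives
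$$\partial_lF=\sum_{i\le l<j}W_{ij}\,q[\mu_i,\mu_j],\qquad W_{ij}=\frac{\pi_i\pi_js_l^2(\mu_j-\mu_i)}{2r_{ij}^3}\asymp\frac{s_l^2}{r_{ij}^2}.\tag{13}$$
Let $w_l=\sum_{i\le l<j}W_{ij}\asymp1$. Then $g_l=q'(\mu_l)+R_l/w_l$, where
$$R_l=\sum_{i\le l<j}W_{ij}\big(q[\mu_i,\mu_j]-q'(\mu_l)\big).$$

Take gradients in the variables $(\bar\mu,s)$, in which $\mu$ and $r_{ij}$ are Lipschitz. We have $|\nabla W_{ij}|\le Cs_l/r_{ij}^2$. The bracket in $R_l$ is $O(Ar_{ij})$ and has gradient $O(A)$. Therefore
$$|R_l|\le CAs_l,\qquad|\nabla R_l|\le CA,\qquad|\nabla w_l|\le C/s_l.$$
So $g_l$ is $CA$-Lipschitz in $(\bar\mu,s)$ and extends to $s_l=0$ by $q'(\mu_l)$. This gives all the stated bounds on $g_l$.

As $\delta_l\downarrow0$ with the other coordinates fixed, $w_l$ has a positive limit, since it is a semialgebraic function of $\delta_l$ and $w_l\asymp1$. Thus the one-sided derivative exists and has the stated form.

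Finally, take $Q$ equal to $(z-z_B)^j/j$ on a fixed neighborhood of $z_B$ and zero near the other block values. Then $F=m_{B,j}\circ\Phi_\star$ has bounded partial derivatives, so it is Lipschitz. ∎

*Proof of Theorem 2.2.* Let $\mathcal B_b=\{\lambda\in\Lambda:|\lambda-\lambda^\circ|_\infty\le b\}$, and fix $b$ with $\Phi_\star(\mathcal B_{2b})\subset N_\rho$. Consider one step from $\lambda\in\mathcal B_b$, with $\mu=\Phi_\star(\lambda)$ and a target $\nu\in N_\rho$, $\nu\ne\mu$.

Keep $Q=Q_{\mu,\nu}$ fixed and apply Lemma A.5 on $\mathcal B_{2b}$ with $A=Ce$. By (5) and the Lipschitz property of $m\circ\Phi_\star$, the increments of the loss and of $F$ from $\lambda$ to $\lambda'$ differ by $O(|\lambda'-\lambda|^2)$. So their partial derivatives at $\lambda$ agree, and the GD step $d$ is
$$d_0=-\eta g_0,\qquad d_l=\max\{-\delta_l,-\eta w_lg_l\}.$$
For small $\eta_0$ we have $\lambda+d\in\mathcal B_{2b}$.

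**Step 1: the step is long.** We show that there is a constant $\kappa>0$ such that
$$|d|_\infty>\eta\kappa\tau\qquad\text{whenever }\eta\le\kappa.\tag{14}$$
Put $\omega=\kappa\tau$ and suppose $|d|_\infty\le\eta\omega$. Then $|g_0|\le\omega$, and $\partial_lF\ge-\omega$ for all $l$.

Call gap $l$ *short* if $\delta_l\le\eta\omega$, and *long* otherwise. A long gap is not clipped, so it has $|\partial_lF|\le\omega$. A short gap has $es_l\le\omega$, because $\eta e^2\le\kappa\tau=\omega$. Write $\beta_l=q[\mu_l,\mu_{l+1}]$. Lemma A.5 gives $\beta_l\ge-C\omega$ for short $l$.

Suppose the index range $[i,j)$ contains a short gap $l$ and a long gap $l'$. Then $|\beta_l|\le|g_{l'}|+Cer_{ij}\le C(\omega+er_{ij})$. Multiplying by $\Delta_l\le s_l$ gives
$$|\beta_l|\Delta_l\le C\omega r_{ij}.\tag{15}$$

For a long gap $l'$, rewrite (13) as
$$\partial_{l'}F=\sum_l\tfrac12s_{l'}^2M_{l'l}\Delta_l\,\beta_l,\qquad M_{l'l}=\sum_{[i,j)\ni l,l'}\pi_i\pi_jr_{ij}^{-3}.$$
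By (15), the short gaps contribute $O(\omega)$ to this sum. Now restrict both indices to long gaps. The matrix $(\frac12s_{l'}^2M_{l'l}\Delta_l)$ has bounded entries, since $M_{l'l}\le C\max\{s_l,s_{l'}\}^{-3}$.

The matrix $M$ is a sum of positive semidefinite matrices, one for each pair $i<j$. Keeping only adjacent pairs gives $M\succeq\operatorname{diag}(\pi_l\pi_{l+1}s_l^{-3})$. Hence $(\frac12s_{l'}^2M_{l'l}\Delta_l)$ has determinant at least $c$, and its inverse is bounded. We conclude that $|\beta_l|\le C\omega$ for every long gap.

We can now exclude each alternative of Lemma A.4 by taking $\kappa$ small.

- Every gap has $|q(\mu_{l+1})-q(\mu_l)|\le C\omega$, where for short gaps we use $es_l\le\omega$. Since $|g_0|\le\omega$, all $|q(\mu_i)|$ are at most $C\omega$. This excludes (i).
- Each $q[\mu_i,\mu_j]$ is the average of the $\beta_l$, $i\le l<j$, with weights proportional to $\Delta_l$. If $\mu_i=\mu_j$, it equals $\beta_i$. So it is at least $-C\omega$. This excludes (ii).
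- If $[i,j)$ contains a long gap, then (15) and the bound for long gaps give $|q[\mu_i,\mu_j]|\le C\omega$. Otherwise $(\mu_j-\mu_i)^2\le C\eta\omega\le C\kappa e$. This excludes (iii).

This contradiction proves (14).

**Step 2: the loss decreases.** For every $l$ we have $g_l(\lambda)d_l\le0$ and $|d_l|\le C\eta|g_l(\lambda)|$. The open segment from $\lambda$ to $\lambda+d$ lies in the relative interior of one face of $\Lambda$, where $F$ is smooth. By Lemma A.5,
$$F(\lambda+d)-F(\lambda)=\int_0^1\sum_l(w_lg_l)(\lambda+ud)\,d_l\,du\le-\frac c\eta|d|^2+Ce|d|^{3/2}.$$
By (14) and $\tau\ge e^2$, we have $e\le(|d|/(\eta\kappa))^{1/2}$. The change in the loss is therefore at most
$$-\Big(\frac c\eta-\frac C{\sqrt{\eta\kappa}}-C\Big)|d|^2\le-\frac c{2\eta}|d|^2\le-\frac{c\kappa^2}2\,\eta\tau^2,$$
provided $\eta_0$ is small. This proves (1) for the step. It also proves (3), since $\tau^2\asymp\mathcal L\max\{\mathcal L^{1/k},\gamma^2\}^{k-2}$.

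**Step 3: iteration.** By Lemmas A.1 and A.2, $|\mu-\nu|_\infty\le C\mathcal L(\mu;\nu)^{1/(2k)}$ on $N_\rho$. We can therefore choose $N$ so small that, for every target and initialization in $N$, all $\mu\in N_\rho$ with $\mathcal L(\mu;\nu)\le L_0$ lie in $\Phi_\star(\mathcal B_b)$. By induction all iterates lie in $\mathcal B_b$, so (1) and (3) hold for all $t$.

Parts (a) and (b) are immediate from (3). For (c), put $\theta=(k-2)/k$. As long as the loss is positive, (3) gives $L_{t+1}^{-\theta}\ge L_t^{-\theta}+c\theta\eta$. Hence $L_t\le(c\theta\eta t)^{-1/\theta}$. ∎

### A.4 Networks

*Proof of Theorem 3.1.* The arguments above use only the smoothness of the loss and Lemma A.2, so it suffices to verify that lemma. Take
$$Q(z)=\mathbb E\big[\tanh(zx)\,(f_\mu-f_\nu)(x)\big].$$
The middle term of (5) is then $\frac12\|f_{\mu'}-f_\mu\|_{L^2}^2$. All the upper bounds follow from Lemma A.1.

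The lower bound $\mathcal L\ge ce^2$ follows as before if the functions $x^j\tanh^{(j)}(z_Bx)$, $1\le j\le k_B$, are linearly independent. A linear relation among them on a set of positive measure extends meromorphically to $\mathbb C$. Let $z$ be the largest $z_B$ that occurs in it, and consider a pole of $\tanh(zx)$ nearest to the origin. There the terms with $z_B=z$ have poles of the distinct orders $j+1$, while all other terms are regular. So the relation is trivial. ∎
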